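# Caching Games with Large Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multiple Caching Game, a searcher has to collect $d$ treasures from $n$ boxes by queries of size at most $k$, without ever making an empty query. The hider decides which treasure each query returns. The value is at most $k/n$, the value for a single treasure, and we study when this bound is attained. For $k\ge 0.9n$ we show that the value is $k/n-O(\log^2 n/\sqrt n)$, uniformly in $d$. The constant $0.9$ cannot be replaced by anything below $3/4$, even for four treasures. We also show that the value is exactly $k/n$ if $n\ge 4d(n-k)$, and only if $n\ge d(n-k)+1$. When $n/(n-k)$ is a prime, the latter condition is also sufficient.

## 1 Introduction

The Multiple Caching Game is due to Pálvölgyi [7]. The hider (he) puts $d$ treasures into $n$ boxes, possibly several into the same box. In each step the searcher (she) names at most $k$ boxes. She loses if all of them are empty. Otherwise the hider takes a treasure out of a named box of his choice and tells her which box it was. She wins by collecting every treasure. Her winning probability under optimal play is denoted by $v_M(n,d,k)$. Throughout the paper the parameters are positive integers with $k<n$.

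The game is a discrete relative of Alpern's Caching Game [1, 3, 4]. Two general upper bounds are given in [7]:
$$v_M(n,d,k)\le \frac{k^d}{\binom{n+d-1}{d}},\qquad v_M(n,d,k)\le\frac kn .$$
Pálvölgyi proved that the first is attained when $n$ is large in terms of $d$ and $k$. Jánosik, Miklós, Simon and Zólomy [6] conjectured that $n\ge d(k-1)+1$ is enough. Our subject is the second bound, which comes from hiding everything in one random box.

**Definition 1.1.** The triplet $(n,d,k)$ is *tight* if $v_M(n,d,k)=k/n$.

The triplets $(2k-1,2,k)$ are tight [6, Theorem 3.5], while $(3,3,2)$ is not, as its value is $3/5$ [6, Section 3.3]. In Alpern's game with two treasures, Csóka and Lidbetter [4] showed that the value is asymptotically $k/n$ for $k\ge n/2$. Csóka [3, Theorem 2.26] obtained equality for integers $k\ge(n+1)/2$.

For arbitrarily many treasures, the best earlier lower bound that we know of is the following.

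**Theorem 1.2** (Jánosik, Miklós, Simon, Zólomy [6, Theorem 1.9 and its proof]). *For $k\ge2$ and every $d$,*
$$v_M(n,d,k)\ge c(n,k)=\frac kn\prod_{i=k}^{n-1}\left(1-\frac{\binom{i-1}{k-1}}{\binom{n-1}{k-1}}\right).$$

Their searcher repeats the box that gave the last treasure and fills up the query at random. Suppose that $n\to\infty$, $k/n\to\alpha\in(0,1)$, and the treasures lie in $d$ different boxes. Then her winning probability tends to $\prod_{i=1}^d(1-(1-\alpha)^i)$, so each additional treasure costs her something. Our main result is that for large queries this cost can be avoided asymptotically: $c(n,k)$ can be raised to meet the upper bound.

**Theorem 1.3.** *There is an absolute constant $C$ such that if $k\ge0.9n$, then for every $d$,*
$$v_M(n,d,k)\ge\frac kn-C\,\frac{\ln^2n}{\sqrt n}.$$

The results for two treasures might suggest that $k\ge n/2$ is enough here. This is false.

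**Theorem 1.4.** *If $0<\alpha<3/4$ and $d\ge4$, then $\limsup_{n\to\infty}v_M(n,d,\lfloor\alpha n\rfloor)<\alpha$.*

For every $n$ and $k$, we also find the threshold in $d$ for exact equality, up to a factor of $4$.

**Theorem 1.5.**

- *(a) If $(n,d,k)$ is tight, then $n\ge d(n-k)+1$.*
- *(b) If $n\ge4d(n-k)$, then $(n,d,k)$ is tight.*
- *(c) If $n/(n-k)$ is a prime, then $(n,d,k)$ is tight if and only if $n\ge d(n-k)+1$.*

The condition in (a) is that of the conjecture in [6], with $k-1$ replaced by $n-k$. Part (a) also shows that some error term is needed in Theorem 1.3. We leave the following open.

**Question 1.6.** For which $\alpha\in[3/4,\,9/10)$ does $v_M(n,d,\lceil\alpha n\rceil)$ tend to $\alpha$ uniformly in $d$?

In Section 2 we derive linear constraints on search strategies and prove Theorem 1.5(a). Section 3 contains the rest of Theorem 1.5 and the proof of Theorem 1.4. We prove Theorem 1.3 in Section 4, with one numerical check postponed to Appendix A.

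## 2 Loss functions in the Multiple Caching Game

Put $b=n-k$, so that every query omits at least $b$ boxes. An *allocation* is a multiset of boxes. We write allocations additively: $y+si$ is $y$ with $s$ more treasures in box $i$. An allocation is *inside* a set if its support is contained in that set.

**Definition 2.1.** A *line* is a family $\{y+si: i\in[n]\}$, where $s\ge1$ and $y$ is a possibly empty allocation. A real function on the allocations of a given positive size is *balanced* if its sum over every line is $b$.

The game is finite and has perfect recall. We may therefore describe a search strategy by giving the distribution of the next query after each history $h$ of queries and answers.

Fix a strategy. Let $L_h(y)$ be the probability that the searcher loses after $h$, when the remaining treasures form $y$ and the hider answers optimally. This is $0$ if no treasure remains. We write $hQ$ for $h$ followed by the query $Q$, and $hQa$ if this query is answered by box $a$. Then
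$$L_h=\mathbb E_Q L_{hQ},\qquad L_{hQ}(y)=\begin{cases}1&\text{if } Q\cap\operatorname{supp}y=\emptyset,\\ \displaystyle\max_{a\in Q\cap\operatorname{supp}y}L_{hQa}(y-a)&\text{otherwise.}\end{cases}\tag{1}$$
For an optimal strategy, $\max_yL_\emptyset(y)=1-v_M(n,d,k)$.

The next lemma combines the proof of the bound $k/n$ with the gift argument of [6, Lemma 2.2].

**Lemma 2.2.** *While treasures remain, every function $L_h$ and $L_{hQ}$ has sum at least $b$ over every line.*

*Proof.* We use induction on the number of remaining treasures. By (1), it is enough to consider $L_{hQ}$ on a line $\{y+si\}$. If $Q$ misses the support of $y$, then $L_{hQ}(y+si)=1$ for all $i\notin Q$, and there are at least $b$ such boxes. Otherwise take $a\in Q\cap\operatorname{supp}y$. Then $L_{hQ}(y+si)\ge L_{hQa}(y-a+si)$ for every $i$, and the induction hypothesis applies. ∎

*Proof of Theorem 1.5(a).* Take an optimal strategy for a tight triplet, and consider only queries that have positive probability. Since $L_\emptyset\le b/n$, Lemma 2.2 shows that $L_\emptyset$ is balanced. By (1) and the lemma, all later loss functions are balanced as well.

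Consider a query $Q$ made when $j$ treasures remain. The line $\{ji\}$ shows that $Q$ omits exactly $b$ boxes. For $u\notin Q$, the omitted boxes already contribute $b$ to the line $\{(j-s)u+si\}$. Hence
$$L_{hQ}\big((j-s)u+sa\big)=0\qquad(u\notin Q,\ a\in Q,\ 1\le s\le j).\tag{2}$$
By (1), zeros are inherited. That is, if $a\in Q$, $y$ is nonempty and $L_{hQ}(y+a)=0$, then $L_{hQaQ'}(y)=0$ for the next query $Q'$. In particular, $Q'$ meets the support of $y$.

Choose a box $a$ of the first query. By (2) with $s=j$, the searcher keeps querying $a$ for as long as the hider answers $a$. This gives a play with queries $Q_1,\dots,Q_d$, all containing $a$ and all answered by $a$.

Let $t<t'$ and $u\notin Q_t$. Apply (2) to $Q_t$ with $s=t'-t$, and pass the zero on $s$ times. We get $u\in Q_{t'}$. So the $d$ omitted sets are pairwise disjoint and avoid $a$, which gives $db\le n-1$. ∎

## 3 Exact values and bounds for few treasures

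### 3.1 The $(5,4,4)$ game and the prime case

In the $(5,4,4)$ game, identify the boxes with the residues modulo $5$. The searcher picks a random residue $c$ and bets that the positions of the four treasures do not add up to $c$. In each step there is exactly one box which, if it held all the remaining treasures, would make the sum equal to $c$. She omits that box, and she wins whenever her bet is right. This adapts the classical modular sum trick from hat guessing (see for example [2]).

*Proof of Theorem 1.5(c).* Necessity is part (a). For sufficiency, let $n=qb$ with $q$ prime and $n\ge db+1$, so that $d<q$. Label the boxes by $\mathbb Z_q$, using each label $b$ times, and choose $c\in\mathbb Z_q$ uniformly.

Suppose that $j$ treasures remain and the labels of those already found add up to $\ell$. The searcher omits the boxes labelled $(c-\ell)/j$, which is defined because $1\le j<q$. If she loses, then the labels of all $d$ treasures add up to $c$. For every allocation, this has probability $1/q=b/n$. ∎

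### 3.2 A strategy for $n\ge4d(n-k)$

For general parameters, we construct the loss functions first and read off the strategy from them. Call a function on allocations *$W$-symmetric* if it is invariant under all permutations of the boxes outside $W$.

**Lemma 3.1.** *Let $n-|W|\ge j\ge1$. Every real function $f$ on the allocations of size $j$ inside $W$ has a unique balanced, $W$-symmetric extension to all allocations of size $j$.*

*Proof.* After subtracting $b/n$, we are looking for an extension with zero line sums.

For uniqueness, let $G$ be such an extension of the zero function. We show that $G(y)=0$ by induction on $|\operatorname{supp}y\setminus W|$. If this number is positive, write $y=x+sa$ with $a\notin W\cup\operatorname{supp}x$. On the line $\{x+si\}$, the terms with $i\in W\cup\operatorname{supp}x$ vanish by induction, and all other terms equal $G(y)$. So $G(y)=0$.

For existence, identify $y$ with the monomial $X^y$ in the variables $X_1,\dots,X_n$, and extend $f$ linearly. Let $R$ average a polynomial over the permutations of the variables outside $W$. The ring of invariant polynomials is freely generated by the variables $X_u$ with $u\in W$ and the power sums $P_s=\sum_{i\notin W}X_i^s$ with $1\le s\le n-|W|$.

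Let $\Phi$ be the homomorphism on this ring that fixes each $X_u$ and sends $P_s$ to $-\sum_{u\in W}X_u^s$. It preserves degrees, so $G(y)=f(\Phi(RX^y))$ is a $W$-symmetric extension of $f$. For $s\le j$, the polynomial
$$R\Big(X^x\sum_{i=1}^nX_i^s\Big)=(RX^x)\sum_{i=1}^nX_i^s$$
is sent to $0$ by $\Phi$. Thus the line sums of $G$ vanish. ∎

We also use a theorem of Srinivasan [8]. If $z_1,\dots,z_n\in[0,1]$ have integer sum $b$, then there is a random $b$-element set $Z$ with $\mathbb P(i\in Z)=z_i$ for all $i$ and $\mathbb P(S\subseteq Z)\le\prod_{i\in S}z_i$ for all $S$.

*Proof of Theorem 1.5(b).* Put $q=n/b\ge4d$. For $0\le t\le d$ let
$$\mu_t=\frac{q-4t}{q^2},\qquad\lambda_t=\frac1{q-2t}.$$
Then $0\le\mu_t\le1/q\le\lambda_t\le2/q$. For $t<d$ we have $\lambda_t/(1-2\lambda_t)=\lambda_{t+1}$ and $\mu_t-\lambda_t^2\ge\mu_{t+1}$. Moreover,
$$\mu_t\le\frac{b-\Sigma}{n-m}\le\lambda_t\qquad\text{whenever } 0\le m\le2tb\text{ and }0\le\Sigma\le m\lambda_t,\tag{3}$$
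because the numerator lies between $b(q-4t)/(q-2t)$ and $b$.

Call an allocation $y$ *safe* for a function $F$ if $F$ vanishes on all allocations of the same size inside $\operatorname{supp}y$. After $t<d$ steps, with $j=d-t$ treasures left, the searcher keeps a set $U$ and a function $F$ on the allocations of size $j$ such that:

- $|U|\le2tb$, and $F$ is balanced and $U$-symmetric;
- every $y$ inside $U$ is safe for $F$ or satisfies $\mu_t\le F(y)\le\lambda_t$.

She starts with $U=\emptyset$ and $F\equiv b/n$.

*The query.* Put $z_i=F(ji)$. These numbers add up to $b$. They lie in $[0,\lambda_t]$, by assumption for $i\in U$ and by (3) for $i\notin U$. She omits a random set $Z$ given by Srinivasan's theorem. By applying a random permutation, we may assume that the distribution of $Z$ is invariant under permutations of the boxes outside $U$.

Let $W=U\cup Z$ and $g(y)=|\operatorname{supp}y\setminus Z|$. For $y$ inside $W$ define
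$$F_Z(y)=\begin{cases}1&\text{if }g(y)=0,\\0&\text{if }g(y)=1,\\[1mm] \dfrac{F(y)-\mathbb P(g(y)=0)}{\mathbb P(g(y)\ge2)}&\text{if }g(y)\ge2\text{ and }y\text{ is inside }U,\\[2mm] 1/q&\text{otherwise.}\end{cases}$$
In the third case $y$ occupies at least two boxes, so $\mathbb P(g(y)=0)\le\lambda_t^2$ and $\mathbb P(g(y)\ge2)\ge1-2\lambda_t>0$. If such a $y$ is safe for $F$, then $Z$ avoids its support, and it is safe for $F_Z$. Consequently:

$(*)$ Every $y$ inside $W$ with $g(y)\ge2$ is safe for $F_Z$ or satisfies $\mu_{t+1}\le F_Z(y)\le\lambda_{t+1}$.

Since $n-|W|\ge2db\ge j$, we can extend $F_Z$ by Lemma 3.1. The function $\mathbb EF_Z$ is balanced and $U$-symmetric. It agrees with $F$ inside $U$: for allocations in one box by the choice of $z_i$, and for the others by the definition of $F_Z$. By uniqueness,
$$\mathbb EF_Z=F.\tag{4}$$

If $a\notin W$ and $x$ is inside $W$, then balance and symmetry give
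$$F_Z(x+sa)=\frac{b-\sum_{u\in W}F_Z(x+su)}{n-|W|}.\tag{5}$$
For $x$ inside $Z$ the numerator is $0$. Thus $F_Z(y)=0$ whenever $g(y)=1$, whether or not $y$ is inside $W$.

*The update.* Suppose that the answer is $a\notin Z$ and $j\ge2$. She sets $U'=W\cup\{a\}$ and $F'(y)=F_Z(y+a)$. Then $|U'|\le2(t+1)b$, and $F'$ is balanced and $U'$-symmetric. For $y$ inside $U'$ there are three cases.

- If $y$ is inside $Z\cup\{a\}$, then $g(y'+a)=1$ for every $y'$ inside $\operatorname{supp}y$. So $y$ is safe for $F'$.
- Otherwise, if $a\in W$, apply $(*)$ to $y+a$. If $y+a$ is safe for $F_Z$, then $y$ is safe for $F'$. If not, $F'(y)$ has the required bounds.
- Otherwise, write $y+a=x+sa$ with $x$ inside $W$ but not inside $Z$. Every term of the sum in (5) lies in $[0,\lambda_{t+1}]$, so (3) gives $\mu_{t+1}\le F'(y)\le\lambda_{t+1}$.

Hence the strategy can be followed to the end.

*The losing probability.* We show by induction on $j$ that if the remaining allocation is $y$, she loses with probability $F(y)$. By (4), it suffices to show that given $Z$ this probability is $F_Z(y)$. If $y$ is inside $Z$, both are $1$. If it is not and $j=1$, both are $0$. In the remaining case, any answer $a$ leads to the losing probability $F'(y-a)=F_Z(y)$. At the start of the game this gives $b/n$ for every allocation. ∎

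**Remark 3.2.** Against this strategy, neither the allocation nor the hider's answers affect the winning probability.

### 3.3 An upper bound for four treasures

*Proof of Theorem 1.4.* The value is nonincreasing in $d$ [6, Theorem 2.3], so we may take $d=4$. Let $0<\alpha<1$ and $\beta=1-\alpha$, and suppose that $v_M(n,4,\lfloor\alpha n\rfloor)\to\alpha$ along a sequence of values of $n$. We show that $\beta\le1/4$. Fix optimal strategies.

For a function $L$ on the allocations of size $j$, define its *excess* by
$$e(L)=\sum_{(s_1,\dots,s_l)}\Big(\mathbb E\,L(s_1u_1+\dots+s_lu_l)-\frac bn\Big).$$
The sum is over the compositions of $j$, and the $u_i$ are independent uniform boxes. Each term is an average, over lines, of the quantity $(\text{line sum}-b)/n$. For loss functions this quantity is nonnegative by Lemma 2.2.

*The first query.* We have $e(L_\emptyset)=o(1)$, so some first query $Q_1$ has $e(L_{Q_1})=o(1)$. Let $A$ be the set that it omits. The composition $(4)$ gives $|A|=\beta n+o(n)$.

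For a function $L$ on the allocations of size $3$, put
$$e'(L)=e(L)+\mathbb E_{u\in A}L(3u)+\mathbb E_{u,v\in A}L(2u+v).$$
The average of $e'(L_{Q_1}(\cdot+a))$ over $a\notin A$ is $o(1)$. Indeed, the first term is nonnegative, and its average over all $a$ is at most $e(L_{Q_1})$. For the other two terms, note that for $u,v\in A$ the lines $\{3u+i\}$ and $\{2u+v+i\}$ already receive at least $b$ from the boxes $i\in A$.

*The second query.* Since $e'$ is affine and monotone, (1) yields an answer $a$ and a second query $Q_2$ such that $L=L_{Q_1aQ_2}$ has $e'(L)=o(1)$. Let $B$ be the set omitted by $Q_2$. As $L(3u)=1$ for $u\in B$, we get $|B|=\beta n+o(n)$ and $|A\cap B|=o(n)$. Replace $A$ by $A\setminus B$, and let $C$ consist of the remaining boxes. Its density tends to $\gamma=1-2\beta$.

For $X,Y,V\in\{A,B,C\}$, let $[XYV]$ and $[X^2Y]$ be the limits of the averages of $L(u+v+w)$ and $L(2u+v)$ over $u\in X$, $v\in Y$, $w\in V$. We pass to a subsequence so that these exist, and take empty averages to be $0$. Since $e(L)=o(1)$, whenever $X$ and $Y$ have positive density,
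$$\beta[XYA]+\beta[XYB]+\gamma[XYC]=\beta.\tag{6}$$
The same identity holds for $[X^2\,\cdot\,]$ and for $[\,\cdot^2\,Y]$.

From $[BBB]=[B^2B]=1$ we get $[ABB]=[B^2A]=[A^2B]=0$. Also $[A^2A]=0$, since $e'(L)=o(1)$. The identities for $[A^2\,\cdot\,]$ and $[\,\cdot^2A]$ now show that $\gamma>0$ and
$$[A^2C]=[C^2A]=\beta/\gamma.$$

*The third query.* For $x\notin B$, let $Z_x$ be the random set omitted after the answer $x$. For all boxes $u$ and $v$, possibly equal,
$$L(x+u+v)\ge\mathbb P(u,v\in Z_x).\tag{7}$$
We have $\sum_u\mathbb P(u\in Z_x)\ge b$, while $\sum_uL(x+2u)=b+o(n)$ on average over $x\notin B$. So for $u=v$, the two sides of (7) differ by $o(1)$ on average.

It follows that for uniform $x\in X$, where $X\in\{A,C\}$, the mean of $|Z_x\cap Y|/|Y|$ tends to $[Y^2X]$. By (7) and Jensen's inequality, $[XYY]\ge[Y^2X]^2$. Thus $[AAC]$ and $[ACC]$ are both at least $\beta^2/\gamma^2$.

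Comparing (6) for the pairs $(A,A)$ and $(A,B)$, and using $[ABB]=0$, we get $[ABC]\ge[AAC]$. Finally, (6) for the pair $(A,C)$ gives
$$\beta=\beta[AAC]+\beta[ABC]+\gamma[ACC]\ge\beta^2/\gamma^2 .$$
Hence $(1-2\beta)^2\ge\beta$, that is, $(1-4\beta)(1-\beta)\ge0$. So $\beta\le1/4$. ∎

## 4 Lower bound for arbitrarily many treasures

As in the proof of Theorem 1.2, the searcher will always query the box that gave the last treasure. We say that she *holds* this box, while the others stand in $N=n-1$ numbered *slots*. She is in danger only when the held box is empty.

For each small set $T$ of slots she keeps a number $H(T)$. The quantity $\beta(1+H(T))$, with $\beta$ close to $b/n$, is her intended losing probability in case $T$ is the set of nonempty slots. In Section 3.2 such numbers drifted with every step. Here we keep them bounded however long the game lasts.

### 4.1 Admissible tables

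Assume $k\ge0.9n$. By adjusting $C$, we may assume that $n$ exceeds any given absolute constant. Put
$$\beta=\frac bN+\frac{\ln N}{\sqrt N},\qquad\rho=\frac\beta{1-\beta},\qquad r=0.113,\qquad J=\lceil\ln N\rceil .$$
Then $\beta\le0.101$ and $\rho\le r$. Let $m_1=0.97$, and for $j\ge2$ let
$$g_j=\lfloor j/4\rfloor+2,\qquad p_j=\mathbb P\big(\mathrm{Bin}(j,\tfrac45)\ge g_j\big),\qquad m_j=p_j\big(m_{j-1}-r^{g_j-1}\big)-r^{j-1}.$$

**Lemma 4.1.** *We have $r\le m_j\le0.97$ for $j\ge1$, $p_j\ge1/2$ for $j\ge2$, and $\prod_{j\ge2}p_j>0$.*

This is checked in Appendix A. Next, define
$$\delta_{J-1}=0,\qquad \delta_{i-1}=\delta_i/p_{i+1}+3\sqrt N\ln N\quad(1\le i<J).$$
By the lemma, $\delta_0=O(\sqrt N\ln^2N)$.

A *table* is a real function $H$ on the sets $T\subseteq[N]$ with $1\le|T|\le J$. We write $S+x$ for $S\cup\{x\}$, and for $|S|<J$ we put
$$D_H(S)=\sum_{x\notin S}H(S+x).$$
In this section, a set $T$ is *safe* for $H$ if $H=-1$ on all nonempty subsets of $T$.

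**Definition 4.2.** A table $H$ is *admissible* if:

- (A1) $H(T)=0$ whenever $|T|=J$;
- (A2) every $T$ is safe or satisfies $|H(T)|\le m_{|T|}$;
- (A3) $|D_H(S)|\le\delta_{|S|}$ whenever $0\le|S|<J$.

The zero table is admissible.

### 4.2 A single query

Let $H$ be admissible, and put
$$z_x=\frac{\beta\,(1+H(\{x\}))}{1+D_H(\emptyset)/N}.$$
Then $\sum_xz_x=\beta N$. Since $1.97\cdot0.101<1/5$ and $\delta_0=o(N)$, we have $0\le z_x\le\min\{2\beta,1/5\}$.

Take independent uniform $\xi_x\in[0,1]$, and define the disjoint sets
$$Z=\{x:\xi_x<z_x\},\qquad Y=\{x:\xi_x\ge1/5\}.$$
The set $Z$ will be omitted from the query. The set $Y$ only serves to define, for $|T|=j$ with $2\le j\le J$, the weight
$$w(T)=\frac{\mathbb P(|T\cap Y|\ge g_j\mid Z)}{p_j}.$$
This weight depends on $Z$ only through $Z\cap T$. It has mean $1$, lies in $[0,1/p_j]$, and vanishes if $|T\setminus Z|<g_j$.

Let $\chi_x=1$ for $x\in Z$ and $\chi_x=-\rho$ otherwise. The means $\bar\chi_x=(z_x-\beta)/(1-\beta)$ satisfy $|\bar\chi_x|\le\rho$ and $\sum_x\bar\chi_x=0$. Write $\chi(T)$ and $\bar\chi(T)$ for the products over $x\in T$. For $2\le|T|\le J$ define
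$$H_Z(T)=\frac{\chi(T)}\rho+w(T)\Big(H(T)-\frac{\bar\chi(T)}\rho\Big).\tag{8}$$
The first term is large only when most of $T$ lies in $Z$, and in that case $w$ erases the old value. This is what prevents drift.

**Lemma 4.3.** *Let $2\le|T|=j\le J$. Then $\mathbb EH_Z(T)=H(T)$, and for every $Z$ of positive probability:*

- *(i) if $T\subseteq Z$, then $\beta(1+H_Z(T))=1$;*
- *(ii) if $|T\setminus Z|=1$ or $T$ is safe for $H$, then $H_Z(T)=-1$;*
- *(iii) in all other cases, $|H_Z(T)|\le m_{j-1}$.*

*Proof.* The mean is correct because $\mathbb E\chi(T)=\bar\chi(T)$ and $\mathbb Ew(T)=1$. If $T$ is safe, then $z_x=0$ on $T$. So $H_Z(T)$ is deterministic and equals its mean, which is $-1$.

Otherwise let $g=|T\setminus Z|$. If $g<g_j$, then $H_Z(T)=(-\rho)^g/\rho$. This gives (i) for $g=0$, (ii) for $g=1$, and $|H_Z(T)|\le r\le m_{j-1}$ for $g\ge2$. If $g\ge g_j$, then
$$|H_Z(T)|\le r^{g_j-1}+\frac{m_j+r^{j-1}}{p_j}=m_{j-1}.\qquad∎$$

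Call $Z$ *good* if $|Z|\ge b$, and $|D_{H_Z}(S)|\le\delta_{|S|-1}-1$ for every $S\not\subseteq Z$ with $1\le|S|<J$.

**Lemma 4.4.** *The set $Z$ is good with probability at least $1-1/N$.*

*Proof.* We use Hoeffding's inequality [5]. It states that a sum of at most $N$ independent variables, each confined to an interval of length $\ell$, deviates from its mean by at least $\tau$ in a given direction with probability at most $\exp(-2\tau^2/(N\ell^2))$. Since $\mathbb E|Z|=b+\sqrt N\ln N$, we have $\mathbb P(|Z|<b)\le e^{-2\ln^2N}$.

Fix $S$ with $1\le|S|=i<J$, and condition on a value of $Z\cap S$ other than $S$. The variables $H_Z(S+x)$ with $x\notin S$ are now independent. By Lemma 4.3, they lie in $[-1,1]$.

Every $x\notin S$ belongs to $Y$ with probability $4/5$, regardless of $z_x$. So the conditional mean of $w(S+x)$ is a number $\bar w\le1/p_{i+1}\le2$ that does not depend on $x$. By (8), the conditional mean of $D_{H_Z}(S)$ is
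$$\bar w\,D_H(S)+\frac{\chi(S)-\bar w\,\bar\chi(S)}\rho\sum_{x\notin S}\bar\chi_x .$$
The fraction has absolute value at most $3$. The last sum equals $-\sum_{x\in S}\bar\chi_x$, which has absolute value at most $J\rho$. Hence the conditional mean has absolute value at most $\delta_i/p_{i+1}+J$.

A deviation of at least $2\sqrt N\ln N$ from this mean has probability at most $2e^{-2\ln^2N}$. A smaller deviation gives the required bound, because $J+1\le\sqrt N\ln N$. There are at most $N^{J-1}\le e^{\ln^2N}$ sets $S$, so the total probability of failure is at most $3e^{-\ln^2N}\le1/N$. ∎

**Lemma 4.5.** *If $Z$ is good and $a\notin Z$, then the following table is admissible:*
$$H'(T)=\begin{cases}H(T)&\text{if }a\in T\text{ or }|T|=J,\\H_Z(T+a)&\text{otherwise.}\end{cases}$$

*Proof.* Condition (A1) is clear. For (A2), let $|T|<J$.

- Suppose that $T+a$ is safe for $H$, or that $T\subseteq Z$. The same then holds for every nonempty subset of $T$. By Lemma 4.3(ii), $T$ is safe for $H'$.
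- Otherwise $|H'(T)|\le m_{|T|}$. This follows from (A2) for $H$ if $a\in T$, and from Lemma 4.3(iii) if $a\notin T$.

For (A3), we have $D_{H'}(S)=D_H(S)$ if $a\in S$ or $|S|=J-1$. In every other case,
$$D_{H'}(S)=H(S+a)+D_{H_Z}(S+a).$$
Since $Z$ is good and $S+a\not\subseteq Z$, this has absolute value at most $1+(\delta_{|S|}-1)=\delta_{|S|}$. ∎

### 4.3 The search strategy

*Proof of Theorem 1.3.* The searcher starts with the zero table, holding an arbitrary box. She repeats the following.

- She draws a new set $Z$ as in Section 4.2, conditioned on being good. She queries the held box and the boxes in the slots outside $Z$. These are at most $1+N-b=k$ boxes.
- If the treasure comes from the held box, she changes nothing.
- If it comes from slot $a$, she exchanges the box in that slot with the held box, and replaces $H$ by the table $H'$ of Lemma 4.5.

Her table is always admissible. Let $T$ be the set of slots containing nonempty boxes, and let $j=|T|$. Put $\kappa=N/(N-1)$ and $\eta=1/(1-\delta_0/N)$. By Lemma 4.4, conditioning on a good $Z$ increases the mean of a nonnegative variable by a factor of at most $\kappa$.

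We claim that from any position she loses with probability at most
$$\Psi(H,T)=\begin{cases}0&\text{if }j=0,\\ \eta\kappa^j\beta\,(1+H(T))&\text{if }1\le j\le J,\\ \eta\kappa^J\beta+\kappa\sum_{i=J+1}^j5^{-i}&\text{if }j>J.\end{cases}$$
We use induction on the number of remaining treasures. If none remains, she has won.

*Suppose that the held box is nonempty.* Then she survives the step. If the treasure comes from the held box, both $T$ and $H$ stay the same. If it comes from slot $a$, then $a\in T$, and the exchange puts a nonempty box into that slot. So $T$ stays the same, and $H'(T)=H(T)$ when $j\le J$. In both cases $\Psi$ is unchanged. In particular, the hider gains nothing by waiting for a set $Z$ that he likes.

*Suppose that the held box is empty.* She loses if $T\subseteq Z$. Otherwise the hider answers with some $a\in T\setminus Z$, and $T$ becomes $T\setminus\{a\}$.

- If $T=\{x\}$, her losing probability is at most $\kappa z_x\le\Psi(H,T)$.
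- If $2\le j\le J$, her losing probability given $Z$ is at most $\eta\kappa^{j-1}\beta(1+H_Z(T))$. For $T\subseteq Z$ this follows from Lemma 4.3(i). Otherwise it follows by induction, since $H'(T\setminus\{a\})=H_Z(T)$ for every possible answer $a$. By Lemma 4.3, $1+H_Z(T)$ is nonnegative for good and bad $Z$ alike, and its unconditional mean is $1+H(T)$. Averaging over the good sets therefore gives at most $\Psi(H,T)$.
- If $j>J$, she loses in this step with probability at most $\kappa5^{-j}$. The claim follows by induction, using (A1) when $j=J+1$.

This proves the claim. At the start $H=0$. So for every $d$ and every allocation, she loses with probability at most
$$\eta\kappa^J\beta+5^{-J}=\frac bn+O\Big(\frac{\ln^2n}{\sqrt n}\Big).\qquad∎$$

**Remark 4.6.** This strategy does not use $d$. Hence Theorem 1.3 remains true if the hider also chooses the number of treasures and keeps it secret.

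## A Proof of Lemma 4.1

The first values, rounded down, are as follows. Each entry in the last row follows from the preceding one by the recursion, starting with $m_1=0.97$.

| $j$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $g_j$ | 2 | 2 | 3 | 3 | 3 | 3 |
| $p_j\ge$ | 0.640 | 0.896 | 0.819 | 0.942 | 0.983 | 0.995 |
| $m_j\ge$ | 0.435 | 0.275 | 0.213 | 0.188 | 0.172 | 0.158 |

For $X\sim\mathrm{Bin}(j,4/5)$, Markov's inequality gives
$$1-p_j\le4^{j/4+1}\,\mathbb E\,4^{-X}=4\,(0.4\sqrt2)^j .$$
Thus $\sum_{j\ge8}(1-p_j)<0.1$, and so $\prod_{j\ge8}p_j>0.9$. Together with the table, this proves the statements about $p_j$. Furthermore,
$$\sum_{j\ge8}\big(r^{g_j-1}+r^{j-1}\big)=\frac{4r^3+r^7}{1-r}<0.007 .$$
Iterating the recursion gives $m_j\ge0.9\cdot0.158-0.007>r$ for every $j\ge8$. Since all terms are positive, the recursion also shows that the sequence is decreasing, so $m_j\le0.97$. ∎
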